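# The Critical Strength of Payoff Externalities in Bayesian Quadratic Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A repeated quadratic game is studied in which myopic agents on a connected undirected network hold a flat prior on a state, receive i.i.d. Gaussian signals, and observe their neighbors' actions. They play the linear equilibrium computed by the Quadratic Network Game (QNG) filter. This paper asks how strong payoff externalities must be to keep them from learning. The strength $\rho$ is the largest total absolute weight that a best response puts on the actions of others. In the worst case over networks of diameter at most $D$, the critical strength is of order $1/D$. If $\rho<1/(D+2)$, every agent learns the average of all signals in finitely many stages. For every $D\ge80$ and $\alpha>0$, there are a network and a game with $\rho\le16/D$ in which no agent ever attains more than a fraction $\alpha$ of the precision of the pooled signals. That game uses finely tuned weights of both signs. On trees, $\rho\le1/(11\sqrt D)$ already guarantees learning.

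## I. Introduction

A forecaster who cares only about accuracy reveals her estimate when she publishes a forecast. If she also cares a little about what her rivals publish, she reveals a slightly distorted estimate. Her readers know her incentives and can try to undo the distortion, but their own forecasts are distorted in turn. The same happens in a team of robots that read each other's headings while trading accuracy against formation. One would like to know how much of this a network can absorb before it loses information for good.

Eksin, Molavi, Ribeiro, and Jadbabaie [1] made such games tractable. For Gaussian signals and quadratic payoffs with arbitrary interaction weights, their QNG filter computes equilibrium actions stage by stage. In their simulations, which use symmetric payoffs, agents always learn a sufficient statistic of the signals. We ask for the weakest externalities under which the filter fails to learn, and how much can then be lost.

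Without payoff externalities, learning always succeeds. DeMarzo, Vayanos, and Zwiebel [2] proved exact aggregation in finite time. Mossel, Olsman, and Tamuz [3] bounded that time by $2ND$ for $N$ agents and diameter $D$, and by $D$ on trees. With externalities, the closest result is that of Molavi, Eksin, Ribeiro, and Jadbabaie [4], who prove consensus in symmetric, strictly supermodular games, and generic aggregation when these games are quadratic. Large losses of information are known when actions are coarse [5], or when agents act once on a directed network [6]. Here actions are real numbers, links are mutual, and agents observe each other forever. We know of no earlier threshold for the strength of externalities in this setting.

Section II writes equilibrium as an orthogonality condition. Section III shows that learning succeeds on every network when the strength $\rho$ is below $1/(D+2)$ (Theorem 1), and on every tree when $\rho\le1/(11\sqrt D)$ (Theorem 2).

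The main result is that the order $1/D$ cannot be improved, even with i.i.d. signals. Section IV builds a subnetwork of bounded depth that lets small, time-invariant weights steer actions for any prescribed number of stages. Section V uses it to obtain, for $D\ge80$, games with $\rho\le16/D$ in which every agent forever misses all but an arbitrarily small fraction of the available precision (Theorem 3). These games have signed weights and require very many agents. Their play amounts to a secure computation, in which agents add up the signals under a mask that none of them can remove. We borrow the ideas of sharing a secret through hyperplanes and of computing on shares from cryptography [7], [8]. The task here is to make every step of such a protocol a myopic best response.

**Notation.** We write $\mathbf 1$ for the all-one vector, $\mathbf 1_A$ for the indicator of a set $A$, $e_i$ for a standard basis vector, and $\mathbb R^A$ for the vectors supported on $A$. The Euclidean norm is $\|\cdot\|$, and $\Pi_V$ is the orthogonal projection onto $V$.

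## II. Gaussian Quadratic Games

The model is that of [1] with equal noise variances. There are $N\ge2$ agents on a connected undirected graph. Agent $i$ observes $x_i=\theta+\epsilon_i$, where the $\epsilon_i$ are independent standard normal variables and $\theta$ has a flat prior. At each stage $t=0,1,\dots$ she takes an action $a_i$, earns

$$-\tfrac12a_i^2+\sum_{j\ne i}\beta_{ij}a_ia_j+a_i\theta,$$

and observes her neighbors' actions. Any other nonzero coefficient on $a_i\theta$ only rescales actions. The graph and the matrix $B=(\beta_{ij})$, which has zero diagonal, are common knowledge. Agents are myopic, so equilibrium requires

$$a_i(t)=\mathbb E_{i,t}\Big[\theta+\sum_j\beta_{ij}a_j(t)\Big].\tag{1}$$

As in the QNG filter, strategies are linear in the observations. The *strength* of the externalities is

$$\rho=\max_i\sum_j|\beta_{ij}|.$$

We assume $\rho<1/2$ throughout. Under complete information agent $i$ would play $c_i\bar x$, where $\bar x$ is the average signal and $c=(I-B)^{-1}\mathbf 1$. The network *learns* if, from some stage on, every agent estimates $\theta$ by $\bar x$ and plays $c_i\bar x$.

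### A. Equilibrium as orthogonality

As in [3], we identify $v\in\mathbb R^N$ with the statistic $v^Tx$. Call $v$ *unbiased* if $\mathbf 1^Tv=1$ and a *contrast* if $\mathbf 1^Tv=0$. At stage $t$, agent $i$ *knows* the space $V_i(t)$ spanned by $e_i$ and her neighbors' earlier actions. Let $V_i^0(t)$ be the contrasts in this space.

An agent who knows $V$ has posterior precision $\|\Pi_V\mathbf 1\|^2$ about $\theta$, compared with $N$ under complete information. Her estimate is

$$b(V)=\Pi_V\mathbf 1/\|\Pi_V\mathbf 1\|^2 .$$

This is the shortest unbiased vector of $V$, and the only one orthogonal to all contrasts of $V$.

**Lemma 1.** *Let $\gamma_{ij}=\beta_{ij}c_j$ and $\kappa=\max_i\sum_j|\gamma_{ij}|$. Then $\kappa\le\rho/(1-\rho)$. Every stage has a unique linear equilibrium $a_i(t)=c_iu_i(t)^Tx$, where the $u_i(t)\in V_i(t)$ are the unique unbiased vectors satisfying*

$$u_i(t)-g_i(t)\perp V_i^0(t),\qquad g_i(t):=\sum_j\gamma_{ij}\big(u_j(t)-u_i(t)\big).\tag{2}$$

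*Proof.* From $c=\mathbf 1+Bc$ we get $|c_i|\le1/(1-\rho)$ and $c_i\ge1-\rho/(1-\rho)>0$. Adding a constant to all signals adds it to every estimate of $\theta$ and of each $x_j$. Hence the coefficient sums $s_i$ of linear equilibrium actions satisfy $s=\mathbf 1+Bs$. Thus $s=c$ and the $u_i$ are unbiased.

Since $c_i=1+\sum_j\gamma_{ij}$, equation (1) becomes $\mathbb E_{i,t}[(g_i-u_i)^T\epsilon]=0$. Under the flat prior only contrasts are informative about $\epsilon$, so $\mathbb E_{i,t}[\epsilon]=\Pi_{V_i^0(t)}x$. This gives (2).

System (2) is square and linear. A solution $d_i\in V_i^0(t)$ of its homogeneous version satisfies $c_id_i=\Pi_{V_i^0(t)}\sum_j\beta_{ij}c_jd_j$. Therefore $\max_i\|c_id_i\|\le\rho\max_i\|c_id_i\|$, so $d=0$. ∎

## III. Learning under Weak Externalities

We begin with the dimension count of [2], [3]. If no space grows at some stage, then by uniqueness the actions repeat forever. The sum of the dimensions starts at $N$ and never exceeds $N^2$, so this happens by stage $N(N-1)$. In the resulting *stationary state* we drop $t$.

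For neighbors $i$ and $j$, the stationary contrast $u_i-u_j$ is known to both. Testing (2) against it for each agent and subtracting gives

$$\|u_i-u_j\|^2=(u_i-u_j)^T(g_i-g_j).\tag{3}$$

When $B=0$ this is the classical agreement argument [9], [10]. In general it bounds the disagreement that one edge can sustain.

**Theorem 1.** *Let $\Delta\ge1$ be such that $\beta_{ij}=0$ whenever $i$ and $j$ are at distance greater than $\Delta$. The diameter is always such a number. If $\rho<1/(\Delta+2)$, the network learns by stage $N(N-1)$.*

*Proof.* In the stationary state, let $\omega$ be the maximum of $\|u_i-u_j\|$ over pairs at distance at most $\Delta$. Then $\|g_i\|\le\kappa\omega$ for all $i$. Completing the square in (3) shows that on every edge

$$\big\|(u_i-\tfrac12g_i)-(u_j-\tfrac12g_j)\big\|=\tfrac12\|g_i-g_j\|\le\kappa\omega.$$

Summing along a shortest path between a maximizing pair gives $\omega\le(\Delta+1)\kappa\omega$. The hypothesis implies $(\Delta+1)\kappa<1$, so $\omega=0$.

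All agents therefore have the same $u$, and $g_i=0$. By (2), $u$ is each agent's estimate and is orthogonal to $e_i-u$ for every $i$. Its coordinates all equal $\|u\|^2$, so $u=\mathbf 1/N$. ∎

**Remark 1.** Lemma 1 and Theorem 1 hold for any positive definite noise covariance $C$, with $\bar x$ replaced by the complete information estimate. It suffices to use the inner product $v^TCw$ and to note that the vectors $e_i-u$ span all contrasts.

The proof allows disagreements on successive edges to add up in one direction. On a tree they are nearly orthogonal, and this improves the bound.

**Theorem 2.** *On a tree of diameter $D$, the network learns if $\rho\le1/(11\sqrt D)$.*

*Proof.* See Appendix A. ∎

## IV. Steering Actions with Small Weights

To construct failures, we prescribe the play first and find the payoffs afterwards. A *script* is a family of unbiased vectors $u_i(t)$. It is *feasible* if $u_i(t)\in V_i(t)$ for the spaces that the script itself generates.

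From now on the rows of $B$ sum to zero, so $c=\mathbf 1$ and $g_i=\sum_j\beta_{ij}u_j$. By Lemma 1 and induction, a feasible script that satisfies (2) at every stage is the play of the filter. Condition (2) is vacuous at stage 0. It is also unaffected by adding to $g_i(t)$ a vector orthogonal to $V_i(t)$.

The difficulty is that $B$ cannot depend on time. We overcome it with a *clock* of length $T\ge2$, attached to an agent $o$ called its *guard*. The clock consists of:

- two nonadjacent *sources* $a,a'$, both adjacent to $o$;
- a *helper*, adjacent to both sources;
- for $m=1,\dots,T-1$, two *roots* $r_m^\pm$, each adjacent to both sources;
- for each root $r_m^\pm$, a *follower* $f_m^\pm$ adjacent only to that root.

Let $P$ consist of the helper and the roots, and let $F$ consist of the followers. The *key* of the clock is the contrast $z=e_a-e_{a'}$. Let $Q$ be the span of all $e_{r_m^+}-e_{r_m^-}$ and $e_{f_m^+}-e_{f_m^-}$.

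In the clock's script every clock agent plays her estimate $b(V_i(t))$, except that $r_m^\pm$ adds $\pm\xi_mz$ at stages $1,\dots,m$. This is feasible because roots know $z$ from stage 1. Clock agents other than roots satisfy (2) with zero rows of $B$.

**Lemma 2.** *Given $T$ and $L\ge1$, there are $\xi_1,\dots,\xi_{T-1}\in(0,1/6]$ and $K>0$ such that the following hold for every sequence of unbiased actions of the guard that starts with $e_o$.*

*(a) At stage 1, source $a$ plays the average of the signals in $\{a,o\}\cup P$, and likewise for $a'$. At each stage $t\ge2$, both play the same positive multiple of $\mathbf 1_{\{a,a'\}\cup P\cup F}+w(t)$. Here $w(t)$ is a combination of the guard's earlier actions with their clock coordinates set to zero.*

*(b) Each root can be given a zero-sum row of absolute sum at most $1/L$ for which (2) holds at every stage.*

*(c) For any reals $s(1),\dots,s(T)$, there are weights $\beta_j$ on clock agents with $\sum_j\beta_j=0$ and $\sum_j|\beta_j|\le K\max_t|s(t)|$ such that, modulo $Q$,*

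$$\sum_j\beta_ju_j(t)\equiv\begin{cases}s(t)z,&1\le t\le T,\\0,&t>T.\end{cases}$$

*Proof.* See Appendix B. ∎

The constants depend only on $T$ and $L$. In particular, they do not depend on the size of the rest of the network.

## V. A Game That Loses Almost All Information

We split most of the signals into $M$ groups and mask each group's average with the key of a clock. Each agent remains ignorant of one combination of the masks, described by a label on a sphere. Labels vary slowly along the network, so that weak externalities suffice to keep neighbors from revealing these combinations to each other.

### A. The network

Fix integers $L\ge20$ and $M\ge4$. Put $R=M-3$ and

$$\Sigma=\{p\in\mathbb R^M:\ \mathbf 1^Tp=\|p\|^2=R\}.$$

For a three-element set $A$, let $p^A\in\Sigma$ be zero on $A$ and one elsewhere. Call $p^A$ a *landmark* if $A$ shares at least two elements with $\{1,2,3\}$, and put $p_0=p^{\{1,2,3\}}$. We use three facts.

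**(F1)** Any three distinct points of $\Sigma$ are linearly independent. Indeed, they are not collinear, and they lie in a hyperplane that misses the origin.

**(F2)** Every landmark is joined to $p_0$ by a curve in $\Sigma$ of $\ell_1$ length less than 3. One third of a circle of radius $\sqrt{2/3}$ in three coordinates suffices, and its $\ell_1$ length is at most $2\sqrt2\pi/3$.

**(F3)** Every zero-sum $w\in\mathbb R^M$ is a combination $\sum_\ell w^\ell\ell$ of landmarks with $\sum_\ell w^\ell=0$ and $\sum_\ell|w^\ell|\le\|w\|_1$. This holds because any difference of two standard basis vectors is a difference of two landmarks.

We first define *stations*, with labels in $\Sigma$, and *links* between them.

*Backbone.* The backbone stations are $0,\dots,J$, where $J=2L(M-3)$. Their labels $p_j$ start at $p_0$. For $k=4,\dots,M$ in turn, they take $L$ equal steps along the curve to $p^{\{1,2,k\}}$ and $L$ steps back. The station at $p^{\{1,2,k\}}$ is the *host* of $k$, and station 0 is the host of $1,2,3$. Link stations whose indices differ by one or two. Also link station 0 to stations $2L,4L,\dots,J$.

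Perturb the labels of the non-hosts slightly so that

$$p_j,\ p_{j+1},\ p_{j+2}\text{ have independent restrictions to }\{1,2,3\}\quad(1\le j\le J-2).\tag{4}$$

To do so, choose these labels one at a time, keeping each restriction outside the span of any two already fixed. This is possible because no open piece of $\Sigma$ lies in a proper subspace. It gives (4) because each triple contains at most one host, whose restriction is $(0,0,1)$.

*Arms.* For each landmark $\ell$ add two arms, one red and one blue. An arm has $L$ stations with labels $q_1,\dots,q_L=\ell$, and its last station is its *tip*. Link each arm station to its two predecessors in the sequence $p_1,p_0,q_1,\dots,q_L$. By (F2) and a small perturbation, we can make each step at most $3/L$ in $\ell_1$ and any three consecutive labels distinct.

With small enough perturbations, all linked labels satisfy

$$\|p-p'\|_1\le6/L.\tag{5}$$

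*The graph.* Replace each link by a path with two interior vertices, called *gates*. A gate takes the label of the adjacent station. The gates of a link that involves an arm station belong to that arm. For each $k\le M$, attach a guard $o_k$ to the host of $k$ and give it the host's label. The $k$th coordinate of that label is zero.

Stations, gates, and guards are the *working agents*. Their number $W$ depends only on $L$ and $M$.

Finally, attach to $o_k$ a clock of length $T$ and $H-2$ *leaves*. Denote the objects of this clock by $z_k,P_k,F_k,Q_k$. Let $C_k$ consist of the $H-2$ leaves and the two sources. The parameters $T$ and $H$ are chosen below.

Every station is within $\lceil L/2\rceil+1$ links of station 0, and every agent is within four edges of a station. The diameter is therefore at most $3L+17$, whatever $M$, $T$, and $H$ are.

### B. The script

Let $\mathcal W$ be spanned by the $e_i$ of the working agents and by all $\mathbf 1_{C_k},\mathbf 1_{P_k},\mathbf 1_{F_k}$. It contains $\mathbf 1$, has dimension $W+3M$, and is orthogonal to the keys. For $\eta>0$ define the masking map on $\mathcal W$ by

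$$\Psi v=v+\eta\sum_k(\mathbf 1_{C_k}^Tv)\,z_k,$$

and put

$$\bar u=\Psi(\mathbf 1/N),\qquad y_k=\mathbf 1_{C_k}/H+\eta z_k,\qquad\zeta_k=\mathbf 1_{C_k}-z_k/(2\eta).$$

Both $\bar u$ and $y_k$ lie in $\Psi\mathcal W$. The $\zeta_k$ are orthogonal to $\Psi\mathcal W$ and to each other. For $v\in\mathbb R^M$ write $z(v)=\sum_kv_kz_k$ and $\zeta(v)=\sum_kv_k\zeta_k$. Also define

$$\mu=\frac{H}{\|\zeta_k\|^2}=\frac{H}{H+1/(2\eta^2)},\qquad\nu(v)=N-\mu H\,\mathbf 1^Tv,\qquad\phi(v)=\frac{\mathbf 1-\mu\zeta(v)}{\nu(v)}.$$

The vector $\phi(v)$ is unbiased whenever $\nu(v)\neq0$.

Leaves play their estimates, and clock agents follow Section IV. Working agents go through four phases.

**Phase 1: pooling under the mask.** Define a reference process on the working agents. Start with $U_i(0)=\operatorname{span}(e_i)$ and put $\hat u_i(t)=b(U_i(t))$. Obtain $U_i(t+1)$ by adding to $U_i(t)$ the vectors $\hat u_j(t)$ of the working neighbors. In addition, the space of guard $o_k$ gains $\mathbf 1_{C_k},\mathbf 1_{P_k},\mathbf 1_{F_k}$ at stages $1,2,3$, respectively. For $t\le T_1:=3+W(W+3M)$, agent $i$ plays $\Psi\hat u_i(t)$.

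**Phase 2: spreading the masked averages.** There are $M$ blocks of $W$ stages. At the $s$th stage of block $k$, the stations and gates within distance $s-1$ of the host of $k$ play $y_k$. All other working agents play $\bar u$.

**Phase 3: sharing the keys.** Each stage consists of one *transmission*. A working agent who knows $z(v)$ plays $\bar u+\eta z(v)$, while the others play $\bar u$. We require that $\|v\|\le1$ and that $v$ be orthogonal to the labels of the sender and of all her working neighbors. A neighbor who knows $\bar u$ thereby learns $z(v)$. The transmissions are those of Lemma 3 below, and $T$ is the last stage of this phase.

**Phase 4: stationary play.** For $t>T$, a station or guard with label $p$ plays $\phi(p)$. Both gates of a link with labels $p,p'$ play $\phi(q)$, where

$$q=\lambda(p+p'),\qquad\lambda=\frac{R}{R+p^Tp'}.$$

This choice gives $q^Tp=q^Tp'=R$. By (5), $h:=\|p-p'\|^2/2\le0.045$. We have $\lambda=R/(2R-h)$, $\mathbf 1^Tq=R+\lambda h$, and $\nu(p)\ge3H$. Consequently

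$$\lambda\le0.52,\qquad\nu(q)\ge0.99\,\nu(p)>0.\tag{6}$$

**Lemma 3.** *Suppose all working agents know $\bar u$ and each guard knows her own key. There is a finite sequence of transmissions, depending only on the labels and links, after which every working agent knows $z(v)$ for all $v$ orthogonal to her label.*

*Proof.* Each guard first transmits her key to her host. A station with label $p$ can pass to a linked station with label $p'$ any known $z(v)$ with $v\perp p,p'$, by relaying it through the two gates.

Say that a station *covers* a set $I$ if it knows $z(v)$ for all $v\in\mathbb R^I$ orthogonal to its label. Suppose two stations cover $I$, both are linked to a third, and the three labels have independent restrictions to $I$. Then the third station can be sent two distinct subspaces of codimension one in its own hyperplane of $\mathbb R^I$, so it comes to cover $I$. Call this the two-neighbor rule.

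Station 0 knows $z_1,z_2,z_3$, and its label vanishes on $\{1,2,3\}$. It can thus make stations 1 and 2 cover $\{1,2,3\}$. By (4) and the rule, all stations $1,\dots,J$ then cover this set.

Suppose they all cover $\{1,\dots,k-1\}$, and let $j$ be the host of $k$. It knows $z_k$ and its label vanishes at $k$, so it covers $I=\{1,\dots,k\}$. It sends station $j+1$ the subspace $\mathbb R^I\cap p_j^\perp\cap p_{j+1}^\perp$. By (4), station $j+1$ already knows some $z(v)$ with $v\in\mathbb R^I\cap p_{j+1}^\perp$ and $v^Tp_j\ne0$, so it now covers $I$. The rule spreads this in both directions to stations $1,\dots,J$.

By induction, these stations cover $\{1,\dots,M\}$. By (F1), the rule extends this to station 0 and then along every arm. Finally, each station transmits a basis of its hyperplane to its gates and guards. ∎

It follows that $T$ depends only on $L$ and $M$. We next show that the script can be carried out, and that it hides one direction from each agent.

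**Lemma 4.** *The script is feasible. At every stage, a working agent with label $p$ has $V_i(t)\perp\zeta(p)$. The same holds for every leaf and clock agent attached to a guard with label $p$.*

*Proof.* All prescribed actions of working agents lie in $\mathcal W+\operatorname{span}(z_1,\dots,z_M)$. Their restrictions to a clock are therefore combinations of $e_a,e_{a'},\mathbf 1_P,\mathbf 1_F$. A leaf plays a combination of her signal and the guard's earlier actions. By Lemma 2(a) and induction, as long as the script has been feasible, the space of guard $o_k$ at a stage $t\ge1$ is spanned by

$$e_{o_k},\quad\text{her host's earlier actions},\quad\mathbb R^{C_k},\quad\mathbf 1_{P_k}\ (\text{if }t\ge2),\quad\mathbf 1_{F_k}\ (\text{if }t\ge3).\tag{7}$$

In Phase 1, induction then gives, for every working agent,

$$\Psi U_i(t)\subseteq V_i(t)\subseteq U_i(t)\oplus\mathcal W^\perp,\tag{8}$$

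so this phase is feasible.

By dimension counting, the reference process is stationary at $T_1$. Neighbors then agree, as in (3) with $g=0$. Their common estimate $\hat u\in\mathcal W$ satisfies $\hat u-\|\hat u\|^2\mathbf 1\perp U_i$ for every $i$. The $U_i$ together span $\mathcal W$, so $\hat u=\mathbf 1/N$. Thus every working agent knows $\bar u$ at stage $T_1$.

At stage 1, guard $o_k$ plays $(e_{o_k}+e_{\rm host}+Hy_k)/(H+2)$, which reveals $y_k$ to her host. Hence Phase 2 is feasible, and at its end all working agents know all $y_k$. Phase 3 is feasible by Lemma 3.

For Phase 4, consider an agent with label $p$ who must play $\phi(v)$. In all cases $v^Tp=R$, so $\mathbf 1-v\perp p$. Write

$$\nu(v)\phi(v)=\Big(N\bar u-H\sum_ky_k\Big)+\sum_k(\mathbf 1_{C_k}-\mu\zeta_k)+\mu\,\zeta(\mathbf 1-v).$$

She knows the first term. Each $\mathbf 1_{C_k}-\mu\zeta_k$ lies in $\operatorname{span}(\mathbf 1_{C_k},z_k)$ and is orthogonal to $\zeta_k$, so it is a multiple of $y_k$. She knows the last term by Lemma 3, because $\zeta_k=Hy_k-(\eta H+1/(2\eta))z_k$. This proves feasibility.

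Now consider what an agent with label $p$ sees her working neighbors play.

- In Phases 1 and 2 she sees vectors of $\Psi\mathcal W$.
- In Phase 3 she sees $\bar u+\eta z(v)$ with $v\perp p$, and $z(v)^T\zeta(p)=-v^Tp/\eta=0$.
- In Phase 4 she sees $\phi(v)$ with $v^Tp=R$, and $\nu(v)\phi(v)^T\zeta(p)=H(R-v^Tp)=0$.

All of these, and her own signal, are orthogonal to $\zeta(p)$. For guard $o_k$ the $k$th coordinate of $p$ is zero, so $\zeta(p)$ vanishes on her leaves and her clock. This handles the remaining vectors in (7). It also handles her leaves and clock agents, who know only combinations of her actions and of signals in those two sets. ∎

### C. The payoffs

It remains to make the script an equilibrium. Clocks enforce the first three phases, and fixed weights on the tips enforce the last.

**Lemma 5.** *Let $K$ be as in Lemma 2, let $\eta=1/(4MKL)$, and let $H\ge\max(3,\eta^{-2})$. There is a matrix $B$ with zero row sums and $\rho\le4/L$ for which the script satisfies (2) at every stage.*

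*Proof.* Roots get their rows from Lemma 2(b), and the other nonworking agents get zero rows. By (7), every working agent's space lies in $\mathcal W+\sum_k\mathbb R^{C_k}$ and is therefore orthogonal to every $Q_k$. We may thus ignore the $Q_k$ when applying Lemma 2(c).

*Weights on tips.* Consider a gate with label $p$ on a link with labels $p,p'$. By (F3), write $p'-p=\sum_\ell w^\ell\ell$. Give the gate the weight $\lambda w^\ell\nu(p)/\nu(q)$ on a tip with label $\ell$. Use red tips, unless the gate lies in a red arm, in which case use blue tips. These weights sum to zero. By (5) and (6), their absolute sum is at most $3.2/L$. Stations and guards put no weight on tips.

*Phase 4.* The clock weights chosen below contribute nothing after stage $T$. A station or guard plays $\phi(p)\in\operatorname{span}(\mathbf 1,\zeta(p))$, which is orthogonal to $V_i^0(t)$ by Lemma 4. Since $\nu$ is constant on $\Sigma$, the tips contribute $g_i=-\mu\lambda\,\zeta(p'-p)/\nu(q)$ for a gate. Hence

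$$u_i-g_i=\frac{\mathbf 1-2\mu\lambda\,\zeta(p)}{\nu(q)},$$

which is also orthogonal to $V_i^0(t)$. So (2) holds for all $t>T$.

*Effect of the tips before Phase 4.* Let $\pi$ swap two arms that do not contain gate $i$. It is a graph automorphism that fixes $i$ and each of her neighbors, and Phase 1 is equivariant under it. During Phase 1, therefore, $\pi$ fixes every vector of $V_i(t)$ and negates the difference of the two tips' actions. That difference is thus orthogonal to $V_i(t)$. Since the weights sum to zero, the tips have no effect on (2) in Phase 1.

In Phase 2 all tips play the same action, so they contribute zero. In Phase 3 they contribute a combination of keys with coefficients at most $\eta$ in absolute value.

*What Phases 1–3 require.* For each working agent and each $1\le t\le T$, we exhibit a combination of keys $g^*$, with coefficients at most $2\eta$ in absolute value, such that $u_i(t)-g^*\perp V_i^0(t)$.

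In Phase 1 take $g^*=\Psi\hat u_i(t)-\hat u_i(t)$. Orthogonality follows from (8), since $\mathbf 1$ and $\hat u_i(t)$ lie in $\mathcal W$. To bound the coefficients, note that $\|\hat u_i(t)\|^2\le1/H$ whenever $U_i(t)$ is not orthogonal to $\mathbf 1_{C_k}$. Indeed, $U_i(t)$ then contains either $\mathbf 1_{C_k}/H$ or an earlier reference estimate to which the claim applies by induction. The Cauchy–Schwarz inequality gives $|\mathbf 1_{C_k}^T\hat u_i(t)|\le1$.

For an agent who plays $y_k$ in Phase 2, take $g^*=(\eta+1/(2\eta H))z_k$. Then $y_k-g^*=\zeta_k/H$. This is orthogonal to her space, which lies in $\Psi\mathcal W$ because she is not a guard.

In all remaining cases take $g^*=u_i(t)-\mathbf 1/N$.

*Weights on clocks.* After subtracting the tips' contribution in Phase 3, each working agent needs from clock $k$ a sequence $s(t)z_k$ with $|s(t)|\le3\eta$. Lemma 2(c) supplies all $M$ sequences with zero-sum weights of absolute sum at most $3MK\eta=0.75/L$. Every row thus has absolute sum below $4/L$. ∎

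Lemmas 4 and 5 together yield the main result.

**Theorem 3.** *For every $D\ge80$ and $\alpha>0$, there are a connected undirected network of diameter at most $D$ and a matrix $B$ with zero row sums and $\rho\le16/D$ with the following property. With i.i.d. standard Gaussian noise, every agent's posterior precision about $\theta$ is at most $\alpha N$ at every stage of the linear equilibrium.*

*Proof.* Take $L=\lfloor(D-17)/3\rfloor\ge20$ and an integer $M\ge4$ with $3/M<\alpha$. These determine $T$, then $K$, and then $\eta$. None of them depends on $H$. The network has diameter at most $D$, and Lemma 5 gives

$$\rho\le\frac4L\le\frac{12}{D-19}\le\frac{16}D .$$

By Lemma 1, the script is the unique linear equilibrium play. By Lemma 4, each agent's space is orthogonal to $\zeta(p)$ for some $p\in\Sigma$. Her precision is therefore at most

$$N-\frac{(\mathbf 1^T\zeta(p))^2}{\|\zeta(p)\|^2}=N-\mu H(M-3).$$

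Now let $H\to\infty$. The difference $N-MH$ stays fixed and $\mu\to1$, so this bound divided by $N$ tends to $3/M<\alpha$. ∎

Under complete information all agents in this game would play $\bar x$, with mean square error $1/N$. On the network, every action at every stage has mean square error at least $1/(\alpha N)$.

**Remark 2.** The construction depends on exact cancellations, and we do not claim that it survives perturbations of $B$. Its long-range payoff interactions are unavoidable by Theorem 1. For large $D$, its cycles are unavoidable by Theorem 2.

## VI. Conclusion

Let $\rho^*(D)$ be the infimum of the strengths at which the QNG filter fails to learn from i.i.d. Gaussian signals on some network of diameter at most $D$. Theorems 1 and 3 give

$$\frac1{D+2}\le\rho^*(D)\le\frac{16}D\qquad(D\ge80).$$

Below the lower bound, aggregation is exact on every such network. At the upper bound, the fraction of precision that any agent attains can be arbitrarily close to zero. In particular, no fixed degree of diagonal dominance guarantees learning on all networks. We have not determined the best constant, the exact order for trees, or the threshold when all weights are nonnegative.

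## Appendix A: Proof of Theorem 2

Work in the stationary state. Put $b_i=b(V_i)$ and $w_i=\Pi_{V_i}\mathbf 1=b_i/\|b_i\|^2$.

*Splitting at an edge.* Removing an edge $\{i,j\}$ leaves two sides $A\ni i$ and $A'\ni j$. Let $X$ be spanned by the restrictions to $A$ of all actions of $i$. Let $X'$ be spanned by the restrictions to $A'$ of all actions of $j$. By induction, anything known to an agent in $A'$ restricts on $A$ to a combination of the restrictions of $i$'s earlier actions, and symmetrically.

A second induction gives $X,X'\subseteq V_i\cap V_j$. Indeed, the $A'$-restriction of $u_i(t)$ is a combination of restrictions of earlier actions of $j$, which both agents know. Both therefore know its $A$-restriction once it is played.

*Orthogonality along a path.* Number the vertices of a path $0,\dots,n$, and let $A_k,A_k',X_k,X_k'$ belong to the edge $\{k,k+1\}$. The vector $d_k=w_k-w_{k+1}$ is orthogonal to $V_k\cap V_{k+1}$. Its restriction $\tilde d_k$ to $A_k$ is thus orthogonal to $X_k$.

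Moreover $\tilde d_k\in V_k$, since it equals $w_k$ minus a vector of $X_k'$ minus a vector of $X_k$. For $l>k$, the restriction of $\tilde d_l\in V_l$ to $A_k$ lies in $X_k$, so $\tilde d_l\perp\tilde d_k$. Symmetrically, the restrictions of the $d_k$ to $A_k'$ are pairwise orthogonal. Hence

$$\|w_0-w_n\|^2\le2\sum_k\|w_k-w_{k+1}\|^2.\tag{9}$$

*Contraction.* The hypothesis gives $\kappa\sqrt D\le1/10$. Let $\omega=\max_{i,j}\|u_i-u_j\|$ and $\sigma=\max_i\|b_i\|$. By (2), $u_i-b_i=\Pi_{V_i^0}g_i$ has norm at most $\kappa\omega$. Thus $\omega\le2\sigma+2\kappa\omega$, so $\omega\le2.5\sigma$.

For neighbors $i$ and $j$ we have $\|b_j\|^2\le\|u_i\|^2\le\|b_i\|^2+\kappa^2\omega^2$. It follows that every agent has $\|b_i\|^2\ge\sigma^2-D\kappa^2\omega^2\ge15\sigma^2/16$. By (3), neighbors also satisfy $\|u_i-u_j\|\le2\kappa\omega$, and so $\|b_i-b_j\|\le4\kappa\omega$.

Combine these bounds with (9) and the identity $\|b_i-b_j\|=\|b_i\|\|b_j\|\|w_i-w_j\|$. For any two agents we obtain

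$$\|b_i-b_j\|\le\tfrac{16}{15}\sqrt{2D}\cdot4\kappa\omega\le0.61\,\omega.$$

Therefore $\omega\le0.61\omega+2\kappa\omega\le0.81\omega$, and $\omega=0$. The last paragraph of the proof of Theorem 1 completes the argument. ∎

## Appendix B: Proof of Lemma 2

*Part (a).* At stage 1 each agent knows exactly her own and her neighbors' signals, which gives the first claim. At stage 2, source $a$ recovers $e_{a'}$ from the helper's action. She then recovers each follower's signal from the corresponding root's action. The same holds for $a'$.

Every clock agent knows only combinations of clock signals and the guard's earlier actions. From stage 2 on, the sources know this entire space. Projecting $\mathbf 1$ onto it gives (a).

*A triangular family of differences.* Put $d_0=u_a-u_{a'}$, and put $d_m=u_{f_m^+}-u_{f_m^-}$ for $1\le m<T$. Let $\xi_0=1/(2T+1)$. We claim that for $t\ge1$, modulo $Q$,

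$$d_m(t)\equiv\tau_m(t)z,\qquad|\tau_m(t)|\le2,\qquad\tau_m(m+1)\ge\xi_m,\qquad\tau_m(t)=0\ \ (t>m+1).\tag{10}$$

For $m=0$ this follows from (a), with no error term in $Q$.

For $m\ge1$, let $\pi$ swap $a$ with $a'$, $r_m^+$ with $r_m^-$, and $f_m^+$ with $f_m^-$. From stage 1, a root knows everything her follower knows. Her space is therefore spanned by their two signals and the sources' earlier actions. By (a), $\pi$ preserves the pair of source actions at each stage. It thus maps the actions of $r=r_m^+$ and $f=f_m^+$ to those of $r_m^-$ and $f_m^-$.

Hence $d_m=u_f-\pi u_f$. This equals $(z^Tu_f)z$ plus a vector of $Q$ supported on the four agents of index $m$. So $\tau_m(t)=z^Tu_f(t)$, and $|\tau_m(t)|\le2$ because $\|u_f(t)\|\le1$.

Let $b_r(t)$ be the root's estimate. For $t\ge1$ it is orthogonal to the known contrasts $z$ and $\chi=e_r+e_f-e_a-e_{a'}$. For $t>m+1$, the space $V_f(t)$ is contained in $V_r(t-1)$ and contains $b_r(t-1)$. The follower therefore plays $b_r(t-1)$, and $\tau_m(t)=0$.

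At stage $m+1$, the follower's space is spanned by $e_r$, $e_f$, and the vectors $b_r(t)+\xi_mz$ for $1\le t\le m$. Each of these satisfies $z^Tv=2\xi_m(\mathbf 1-\chi)^Tv$. Her action $u$ therefore has

$$\tau_m(m+1)=2\xi_m(1-\chi^Tu).$$

Since $u$ is an unbiased vector of $V_r(m)$ and is no longer than $b_r(m)+\xi_mz$,

$$\|u-b_r(m)\|^2=\|u\|^2-\|b_r(m)\|^2\le2\xi_m^2 .$$

Thus $|\chi^Tu|\le2\sqrt2\,\xi_m\le1/2$, which proves (10).

*Parts (b) and (c).* For $1\le n\le T$, consider the matrix $(\tau_m(t))$ with $0\le m<n$ and $1\le t\le n$. By (10) it is triangular, its entries are bounded by 2, and its diagonal entries are at least $\xi_0,\dots,\xi_{n-1}$.

Consequently, modulo $Q$, some combination of $d_0,\dots,d_{n-1}$ equals any prescribed $s(t)z$ at stages $1,\dots,n$ and vanishes afterwards. The corresponding weights on agents sum to zero. Their absolute sum is at most $K_n\max_t|s(t)|$, where $K_n$ depends only on $n$ and $\xi_0,\dots,\xi_{n-1}$.

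Choose successively $\xi_m=\min\{1/6,\ 1/(LK_m)\}$. Give root $r_m^\pm$ the weights for $n=m$ and $s(t)=\pm\xi_m$. The resulting error terms in $Q$ involve only indices below $m$, and by (a) they are orthogonal to her space. Up to those terms, $u_r-g_r$ equals her estimate at every stage $t\ge1$, so (2) holds. This proves (b). Taking $n=T$ and $K=K_T$ proves (c). ∎
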